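# Splitting an Ordering in Optimal Time to Minimize Diameter under Cluster Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The restricted partition problem asks for a split of an ordering of $n$ objects into exactly $k$ intervals, each with between $L$ and $U$ objects. Alpert and Kahng solved it for cyclic orderings (tours) in $O(kn^2(U-L+1))$ time. We study the minimization of the largest cluster cost, for costs that never decrease when a cluster grows. If the cost of an interval can be evaluated in constant time, we find an optimal partition for any $k$, $L$ and $U$ in $O(n)$ deterministic time for a linear ordering, and in $O(n)$ expected time for a tour. For the diameter under an arbitrary dissimilarity matrix, we give a deterministic $O(nL+(n-kL)U)$ algorithm for both kinds of ordering. Once $U$ is capped at the largest possible cluster size, reporting the optimal diameter requires this many matrix lookups, up to a constant factor, for every feasible choice of the parameters.

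**Keywords:** Restricted partition; Constrained clustering; Diameter criterion; Vertex ordering; Parametric search; Randomized algorithm.

## 1. Introduction

Let $V=\{v_1,\ldots,v_n\}$ be a set of vertices, numbered according to a given *ordering*. The ordering is either a *linear ordering* or a *tour*, in which $v_1$ follows $v_n$. A *restricted partition* $P^k=\{C_1,\ldots,C_k\}$ divides $V$ into $k$ *clusters* that are intervals of the ordering. Besides the ordering, an instance of the restricted partition (RP) problem specifies:

- The number of clusters $k$, where $1<k<n$.
- Integer bounds $1\le L\le U$ on the size of each cluster. We assume $kL\le n\le kU$, so that a solution exists. We also assume $U\le n-(k-1)L$, since no cluster can be larger.
- A cost $w(C)$ for each interval $C$. We call $w$ *monotone* if $C\subseteq C'$ implies $w(C)\le w(C')$.

We consider the following objectives.

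- **Min-Max:** minimize $f(P^k)=\max_i w(C_i)$, where $w$ is monotone.
- **Min-Diameter:** the special case $w(C)=diam(C)=\max\{d(u,v): u,v\in C\}$, where $d$ is a symmetric nonnegative dissimilarity with $d(v,v)=0$.

Alpert and Kahng (1997) solved the RP problem by dynamic programming for a class of objectives that contains both of these. Given the cluster costs, their algorithm takes $O(kn^2(U-L+1))$ time for tours and $O(kn(U-L+1))$ time for linear orderings. For min-max objectives with $L=1$ they obtained $O(nU\log n)$ time on tours, and they noted that the extension to $L>1$ is nontrivial. For a linear ordering with $L=1$, the method of Frederickson (1991) gives $O(n)$ time when $w$ takes constant time to evaluate; see Fournier and Vigneron (2011) and Frederickson and Zhou (2017).

We show that the linear bound survives both the addition of lower size bounds and the passage to a tour. Our results hold for all $k$, $L$ and $U$ as above.

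- If $w$ is monotone and takes constant time to evaluate, the min-max problem is solvable in $O(n)$ deterministic time for linear orderings (Theorem 1) and in $O(n)$ expected time for tours (Theorem 2).
- If $d$ is given as a matrix, the min-diameter problem is solvable in $O(nL+(n-kL)U)$ deterministic time for both kinds of ordering (Theorem 3). This is optimal among algorithms that report the optimal diameter, even randomized ones (Theorem 4).
- For points in fixed dimension under the rectilinear or maximum norm, Theorems 1 and 2 apply to min-diameter. In the Euclidean plane we obtain $O(n\log^3 n)$ expected time (Theorem 5).

We use the unit-cost RAM model. Randomization affects only running times, and the returned partition is always optimal.

Section 2 reviews earlier approaches, and Section 3 restates the problem in terms of cuts. Section 4 develops the linear-time algorithms. Section 5 treats the min-diameter objective, and Section 6 concludes.

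## 2. Review of Approaches to Splitting an Ordering

### Dynamic Programming and Greedy Splitting

The DP-RP algorithm of Alpert and Kahng (1997) tabulates a best solution for every interval and every number of clusters. Their faster algorithm for $L=1$ tests a cost threshold by making each cluster as long as possible. If this produces fewer than $k$ clusters, it subdivides some of them.

**Remark 1:** Both steps can fail when $L=2$. For the linearly ordered points $0,1,2,3$ and threshold 2, the longest first cluster strands the last point, although two pairs form a solution. For the points $0,0,0,1,1,1$, the optimal diameter is 0 when $k=2$ but 1 when $k=3$. ▪

DP-RP also handles objectives such as the sum of diameters. No linear bound of the kind we prove can hold for that whole class.

**Remark 2:** An algorithm that sees only cluster costs needs $\Omega(n^2)$ evaluations to minimize the sum of diameters, even for a linear ordering with $k=3$ and no size bounds. Indeed, if $d(v_i,v_j)=|i-j|$, every solution costs $n-3$. Lower one value $d(v_i,v_j)$, with $1<i<j<n$, by $1/2$. This changes the cost of just one interval, which becomes the middle cluster of the unique optimum. ▪

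### Parametric Search

Monotone interval costs form a matrix with sorted rows and columns. The search technique of Frederickson and Johnson (1984) therefore turns any linear-time threshold test into an $O(n\log n)$ algorithm. Frederickson (1991) removed the logarithm for path partitioning by resolving short subpaths first, so that later tests can skip over them. Sections 4.2 and 4.3 follow this strategy, including the dyadic subpaths, submatrix splitting and compression of greedy steps used by Frederickson and Zhou (2017). The difference is that we need a test which respects lower size bounds and can still be accelerated in this way.

### Related Problems

Lucertini, Perl, and Simeone (1993) studied splitting a path into a prescribed number of pieces whose additive weights lie between two bounds. Alewijnse et al. (2014) minimized the number of segments of a trajectory under fixed criteria that may combine lower and upper constraints. Chi and Lian (2026) minimize a sum of Monge costs over exactly $k$ intervals in $O(n\log n)$ time. In the additive and Monge settings the attainable numbers of pieces form an interval, and Lemma 2 below is an analogue of that fact. For two clusters of prescribed sizes and no ordering, Xu and Yang (2026) showed that min-diameter has complexity $\Theta(n^2)$. Our lower bound uses the same reduction from the OR function.

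## 3. The Cut Formulation

Let *cut* $i$ be the boundary between $v_i$ and $v_{i+1}$. For $i<j$, write $w(i,j)$ for the cost of $\{v_{i+1},\ldots,v_j\}$. We encode the upper bound by setting $w(i,j)=\infty$ when $j-i>U$, and the lower bound by the map $a(i)=i+L$. The algorithms of Section 4 rely on two properties.

> **Condition 1:** $w(i',j')\le w(i,j)$ whenever $i\le i'<j'\le j$.
>
> **Condition 2:** $a$ is nondecreasing, and $a(i)>i$ for all $i$.

A *path* is a sequence of cuts $x_0,x_1,\ldots$ with $x_{t+1}\ge a(x_t)$. Its cost is $\max_t w(x_t,x_{t+1})$.

A *linear instance* has cuts $0,\ldots,m$, where $m\ge1$. We seek a cheapest *$k$-path*, i.e., a path of $k$ steps from $0$ to $m$.

In a *cyclic instance* every integer is a cut, and $w(i+m,j+m)=w(i,j)$, $a(i+m)=a(i)+m$, $a(i)\le i+m$ and $w(i,i+m)=\infty$. We seek a cheapest *$k$-cycle*, i.e., a path of $k$ steps from some cut $i$ to $i+m$.

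With $m=n$, these are the RP problems for linear orderings and tours. Bounds on the total weight of a cluster, for positive vertex weights, fit the same formulation.

Both conditions survive the deletion of cuts. We renumber the remaining cuts and replace $a(i)$ by the first remaining cut at or after it, which takes $O(m)$ time. This closure property is the basis of our algorithm for tours.

## 4. Splitting Orderings in Linear Time

Throughout this section, an evaluation of $w$ takes constant time.

Sections 4.1–4.3 concern a linear instance. There we break ties, including ties at $\infty$, by comparing the triples $(w(i,j),\,j-i,\,i)$ lexicographically. The costs become distinct, Condition 1 still holds, and a path that is optimal for the new order is optimal for the old one. Let $\bot$ and $\top$ be symbols below and above all costs. A *threshold* is a cost or $\bot$. It is *feasible* if some $k$-path costs no more than it.

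### 4.1 A Greedy Test That Respects Lower Bounds

Let $\tau(i)$ be the least cost of a path from $i$ to $m$ with any number of steps. Thus $\tau(m)=\bot$ and

$$\tau(i)=\min_{a(i)\le j\le m}\ \max\{w(i,j),\tau(j)\},\qquad(1)$$

where an empty minimum is $\top$.

**Lemma 1:** *All values $\tau(i)$ can be computed in $O(m)$ time.*

**Proof:** Process $i=m-1,\ldots,0$. Maintain a list $j_1<\cdots<j_p$ of candidates for (1), with $\tau(j_1)>\cdots>\tau(j_p)$. By Condition 2, a candidate for $i$ is also a candidate for every smaller index.

Insert the new candidates at the left, in decreasing order. Before inserting $j$, remove from the left all $j'$ with $\tau(j')\ge\tau(j)$. By Condition 1, such a $j'$ is never better than $j$.

Next, while $p\ge2$ and $w(i,j_p)\ge\tau(j_{p-1})$, remove $j_p$. This is safe because $w(i',j_p)\ge\max\{w(i',j_{p-1}),\tau(j_{p-1})\}$ for all $i'\le i$.

If the list is empty, then $\tau(i)=\top$. Otherwise, either $p=1$ or $\max\{w(i,j_p),\tau(j_p)\}<\tau(j_{p-1})$, and in both cases $j_p$ attains the minimum. Each cut is inserted and removed at most once. ■

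Fix a threshold $M$, and call cut $i$ *live* if $\tau(i)\le M$. Define the nondecreasing map

$$r(i)=\max\{j\ge i: j=i \text{ or } w(i,j)\le M\}.$$

If $i<m$ is live, then $[a(i),r(i)]$ contains a live cut by (1). Let $near(i)$ and $far(i)$ be the first and last live cuts in this interval, and put $near(m)=far(m)=m$. Both maps are nondecreasing on the live cuts. If $0$ is live, let $k_{near}$ and $k_{far}$ be the numbers of steps in which the two maps take $0$ to $m$.

**Lemma 2:** *$M$ is feasible if and only if $0$ is live and $k_{far}\le k\le k_{near}$. In $O(m)$ time we can test this condition and, if it holds, construct a $k$-path of cost at most $M$.*

**Proof:** Let $x_0,\ldots,x_k$ be a $k$-path of cost at most $M$. All its cuts are live, so $near(x_t)\le x_{t+1}\le far(x_t)$. By induction, $near^t(0)\le x_t\le far^t(0)$. Hence $far^k(0)=m$ and $near^{k-1}(0)<m$, as required.

Conversely, let $\phi(i)$ be the number of $far$ steps from a live cut $i$ to $m$. Since $far$ is nondecreasing, $\phi$ is nonincreasing. For $0\le t\le k_{near}$, take $t$ steps with $near$ and then finish with $far$. This path costs at most $M$, and its number of steps is

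$$c(t)=t+\phi(near^t(0)).$$

We have $c(0)=k_{far}$, $c(k_{near})=k_{near}$ and $c(t+1)\le c(t)+1$. Therefore $c(t)=k$ for some $t$. Linear scans compute $r$, $near$, $far$, $\phi$ and $c$. ■

The values $\tau(i)$ do not depend on $M$. Once they are known, every test consists of two walks, neither of which backtracks.

### 4.2 Choosing the Thresholds

We first test the largest cost, $w(0,m)$. If it is infeasible, no $k$-path exists. Otherwise let $\hat M$ be the optimal cost. We maintain thresholds $lo<\hat M\le hi$, and call a value *open* if it lies strictly between $lo$ and $hi$.

Put $N=m+1$ and $h=\lceil\log_2N\rceil$. A *block of level $\ell$* is a nonempty set of the form

$$\{p2^\ell,\ldots,(p+1)2^\ell-1\}\cap\{0,\ldots,m\}.$$

Its *halves* are the one or two blocks of level $\ell-1$ that it contains. The *entries* of a block $I$ are the values $\tau(i)$ for $i\in I$ and $w(i,j)$ for $i<j$ in $I$. Each entry is stored with its indices.

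A *cell of level $e$* is a product $I'\times I''$ of two blocks of level $e$, with $I'$ to the left of $I''$. Its entries are the corresponding costs $w(i,j)$. By Condition 1, the smallest and largest of them lie at known corners. A cell of positive level splits into at most four cells of the next lower level.

The operation Halve$(S)$ acts on a list $S$ of entries. If $S$ has open entries, it tests their median and moves $lo$ or $hi$ to that value. It then removes all entries that are not open. At most half of $S$ remains. Apart from the test, this takes $O(|S|)$ time by linear-time selection (Blum et al. 1973). Figure 1 gives the complete search.

> **Split_Linear** $(m,a,w,k)$
>
> **Output:** A cheapest $k$-path, if a $k$-path exists
>
> **Variables:** $Q\equiv$ Entries not yet resolved; $K\equiv$ Current cells
>
> 1. Compute $\tau$. If $w(0,m)$ is infeasible, **return** NO.
> 2. Set $lo=\bot$, $hi=w(0,m)$ and $Q=(\tau(0),\ldots,\tau(m))$.
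> 3. **for** $\ell=1$ **to** $h$ **do** (phase $\ell$)
> 4. &emsp;Let $K$ consist of the cells $I'\times I''$, one for each block of level $\ell$ with two halves $I',I''$.
> 5. &emsp;**repeat** $\ell-1$ times
> 6. &emsp;&emsp;List the smallest and largest entry of each cell in $K$. Apply Halve to this list four times.
> 7. &emsp;&emsp;Discard each cell whose largest entry is $\le lo$ or whose smallest entry is $\ge hi$. Split the others.
> 8. &emsp;Add the entries of $K$ to $Q$, and remove from $Q$ all entries that are not open.
> 9. &emsp;**while** $|Q|>N/4^\ell$ **do** Halve$(Q)$.
> 10. **return** the path given by Lemma 2 for $M=hi$.

Figure 1. The Split_Linear algorithm. Steps 1 and 2 form phase 0.

**Lemma 3:** *After phase $\ell$, the list $Q$ contains every open entry of every block of level $\ell$, and $|Q|\le N/4^\ell$. Phase $\ell\ge1$ makes $O(\ell)$ tests. Excluding these tests, Split_Linear takes $O(m)$ time.*

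**Proof:** Each entry of a block belongs to one of its halves or to the cell formed in Step 4, and no open entry is ever discarded. The first assertion follows by induction and Step 9.

Call a cell *critical* if its smallest entry is below $\hat M$ and its largest is at least $\hat M$. Index the cells of level $e$ by their pairs $(p,q)$ of block numbers. If $p'<p$ and $q'>q$, every entry of cell $(p',q')$ exceeds every entry of cell $(p,q)$. Hence at most one critical cell has any given value of $p+q$, and level $e$ has at most $2N/2^e$ critical cells. Each cell can arise in only one phase, so Step 7 splits at most $2N$ critical cells in the entire run.

A cell that survives Step 7 is either critical or has an open extreme entry. After Step 6, at most $2|K|/16$ cells have an open extreme entry. Let $T$ be the total number of cells created. Step 4 creates fewer than $N$ in all, so

$$T\le N+4\,(2N+T/8),\qquad\text{i.e.,}\qquad T\le18N.$$

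Thus Steps 4–7 take $O(m)$ time overall.

The cells in Step 8 are single entries, so at most $19N$ entries ever join $Q$. Step 9 therefore makes at most $2\ell+5$ tests, and its other work can be charged to the entries it removes. Step 8 examines the new entries and at most $N/4^{\ell-1}$ old ones, for a total of $O(m)$. ■

### 4.3 A More Efficient Implementation of the Test

**Lemma 4:** *All tests of Split_Linear can be performed in $O(m)$ total time.*

**Proof:** We treat the walks $g=near$ and $g=far$ separately. At the outset we store the minimum of $\tau$ over every block. For any threshold, we can then find the next or previous live cut within a block of level $\ell$ in $O(\ell+1)$ time.

The tests of phase $\ell+1$ use the blocks of level $\ell$. Call such a block *clean* if none of its entries is in $Q$ at the end of phase $\ell$. By Lemma 3, at most $N/4^\ell$ blocks are not clean, and together they contain at most $N/2^\ell$ cuts.

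Let $M^-$ be the largest threshold below $\hat M$. If $z$ is an entry of a clean block and $M$ is any threshold tested later, then

$$z\le M\iff z\le M^-\iff z\le lo.\qquad(2)$$

Call a live cut $i<\max I$ of a clean block $I$ *settled* in $I$ if

- $w(i,\max I)>M^-$, when $g=far$;
- $I$ contains a live cut at or after $a(i)$, when $g=near$.

For a settled cut, $g(i)$ lies in $I$. By (2), its value is the same for $M^-$ and for all later tests. A settled cut is also settled in any larger clean block that contains it.

From an unsettled live cut of $I$, the walk leaves $I$ or ends within two steps. For $near$ this is immediate. For $far$ we have $r(i)\ge\max I$, and we use the following fact, valid for every live cut:

$$far(i)=m\quad\text{or}\quad far(far(i))>r(i).\qquad(3)$$

This holds because $far(i)$ is the last live cut up to $r(i)$.

*Tabulating settled steps.* After phase $\ell\ge1$, we store $g(i)$ for every cut settled in a clean block $I$ of level $\ell$. (No block of level 0 is clean.) In this part of the proof, $r$ and liveness refer to $M^-$, and comparisons within $I$ are made using (2).

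If some half of $I$ was not clean, we scan all of $I$ in $O(2^\ell)$ time. There are at most $N/4^{\ell-1}$ such blocks, so these scans cost $O(m)$ over all phases. If $I$ has a single half and that half was clean, there is nothing new to store.

Otherwise $I$ has clean halves $I'$ and $I''$. The newly settled cuts are the live members of the interval

$$J=\begin{cases}\{i\in I':\ \max I'\le r(i)<\max I\} & \text{if } g=far,\\ \{i\in I':\ \text{the first live cut at or after } a(i)\text{ lies in } I''\} & \text{if } g=near.\end{cases}$$

We find $J=[\alpha,\beta]$ by binary search. Put $\rho=r$ for $far$ and $\rho=a$ for $near$. Start with a search inside $I$ at one end of $J$, and then scan $J$ and $[\rho(\alpha),\rho(\beta)]$ together, upward for $far$ and downward for $near$. This tabulates the new steps in time

$$O\big(\ell+(\beta-\alpha)+(\rho(\beta)-\rho(\alpha))\big).$$

The intervals $J$ are disjoint over all blocks and phases. Indeed, if $i\in J$, then $I$ is the smallest block containing both $i$ and a second cut determined by $i$ alone. That cut is $r(i)+1$ for $far$, and the first live cut at or after $a(i)$ for $near$. Since $\rho$ is one fixed nondecreasing map, the last two terms sum to $O(m)$. The first sums to $O(\sum_\ell \ell N/2^\ell)=O(m)$.

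*Crossing a clean block.* We maintain a partition of the cuts into *groups*, initially singletons. Each group lies within one block of the current level. Every member reaches the largest member, the *head*, by tabulated steps.

Groups are stored as trees with union by size. The root records the head and its own number of steps to the head. Every other member records the difference between its number and its parent's. For a member of a group $S$, we can thus find the root, the head and the number of steps in $O(1+\log|S|)$ time.

When the walk arrives in a clean block $I$, it jumps to the head of its group. While that head is settled in $I$, the walk follows the tabulated step into another group, merges the two groups, and jumps to the new head. Once the roots are known, a merge takes constant time: we update the record at the root of the earlier group and link the smaller tree below the larger.

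Use the potential $\Phi=\sum_S(1+\log_2|S|)$, which is initially $N$ and always positive. A crossing that meets groups $S_1,\ldots,S_p$ takes $O(\sum_t(1+\log_2|S_t|))$ time. It replaces their terms in $\Phi$ by a single term that is at most $1+\ell$. Its amortized cost is therefore $O(\ell+1)$.

*The remaining steps.* Each walk has at most two further steps per clean block, and at most one per cut of the other blocks. This gives $O(N/2^\ell)$ steps, which we compute directly.

For $far$, we locate $r(i)$ by examining successive block ends and then searching within one block. We then move back to the last live cut, using the stored minima. This takes $O(\ell+1+(r(i)-i)/2^\ell)$ time. By (3), the quantities $r(i)-i$ sum to at most $2m$ along the walk.

For $near$, we search forward from $a(i)$ in $O(\ell+1+(near(i)-i)/2^\ell)$ time, and the quantities $near(i)-i$ sum to at most $m$.

A test in phase $\ell+1$ thus has amortized cost $O((\ell+1)N/2^\ell)$. By Lemma 3, all tests together cost

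$$O\Big(N+\sum_{\ell\ge0}(\ell+1)^2N/2^\ell\Big)=O(m).\qquad■$$

**Theorem 1:** *Under Conditions 1 and 2, with constant-time evaluation of $w$, Split_Linear solves a linear instance in $O(m)$ deterministic time. In particular, it solves the min-max RP problem for a linear ordering in $O(n)$ time for all $k$, $L$ and $U$.*

**Proof:** After phase $h$ there is one block and $|Q|\le N/4^h<1$. By Lemma 3, no cost is open. Since $\hat M$ is a cost and $lo<\hat M\le hi$, we have $hi=\hat M$. Lemma 2 then supplies an optimal path, and Lemmas 1–4 give the time bound. ■

### 4.4 Tours

We now return to the original costs, without tie-breaking. Theorem 1 finds the best $k$-cycle through any one cut. Rather than try many cuts, we try a random one and delete every cut that cannot improve on it. This requires a test that handles all starting cuts at once.

Given a bound $B\le\infty$, put

$$r(i)=\max\{j\ge i: j=i\text{ or }w(i,j)<B\}.$$

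This map is nondecreasing, with $i\le r(i)<i+m$ and $r(i+m)=r(i)+m$. One scan computes it in $O(m)$ time. For any map $r$ with these properties, write $i\to j$ if $a(i)\le j\le r(i)$.

**Lemma 5:** *Given $a$ and $r$, we can find in $O(m)$ time all cuts $i$, modulo $m$, from which $i+m$ is reachable in exactly $k$ steps of the relation $\to$.*

**Proof:** Repeatedly remove any cut that has no remaining successor or no remaining predecessor, together with its translates by multiples of $m$. A path from $i$ to $i+m$ extends periodically in both directions, so none of its cuts is ever removed.

The removals take $O(m)$ time, as follows. The predecessors of $j$ form the interval $[b^-(j),b^+(j)]$, where

$$b^-(j)=\min\{i:r(i)\ge j\},\qquad b^+(j)=\max\{i:a(i)\le j\}.$$

Compute these maps by scans. Keep the remaining cuts in a circular linked list, and queue those whose successor or predecessor interval is empty.

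Suppose that $j$ is removed, and let $j'<j<j''$ be its neighbors just before the removal. The cuts whose only remaining successor was $j$ form the interval

$$[b^-(j),b^+(j)]\cap[b^+(j')+1,\ b^-(j'')-1].$$

Those whose only remaining predecessor was $j$ form the interval

$$[a(j),r(j)]\cap[r(j')+1,\ a(j'')-1].$$

Enumerate both intervals and queue the cuts not queued before. A cut loses its last successor at most once and its last predecessor at most once, so the total work is $O(m)$.

Let $Y$ be the set that remains. If $Y$ is empty, we are done. Otherwise, for $i\in Y$, let $near(i)$ and $far(i)$ now denote the first and last successors of $i$ in $Y$. Both maps are nondecreasing. Fix $i\in Y$.

**Inductive Hypothesis:** The cuts reachable from $i$ in exactly $t$ steps within $Y$ are those of $Y\cap[near^t(i),far^t(i)]$.

**Basis** ($t=0$): Both sets equal $\{i\}$.

**Induction:** Let $p=near^t(i)$ and $q=far^t(i)$. By monotonicity, every successor in $Y$ of a cut of $Y\cap[p,q]$ lies in $[near(p),far(q)]$. Conversely, let $j\in Y\cap[near(p),far(q)]$, and let $u\in Y$ be a predecessor of $j$.

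- If $p\le u\le q$, then $j$ is reached through $u$.
- If $u<p$, then $a(p)\le j\le r(u)\le r(p)$, so $p\to j$.
- If $u>q$, then $a(q)\le a(u)\le j\le r(q)$, so $q\to j$.

This proves the hypothesis. The required cuts are therefore those $i\in Y$ with

$$near^k(i)\le i+m\le far^k(i).$$

It remains to compute $g^k(i)$ for all $i$, where $g$ is $near$ or $far$. Modulo $m$, the edges from $i$ to $g(i)$ form disjoint cycles with trees directed into them. Give each edge length $g(i)-i$, and store prefix sums around each cycle. Traverse each tree depth first, keeping the distances to the root for the current branch in an array. The length of $k$ steps from the current cut is either a difference of two array elements, or the distance to the root plus some full turns and one partial turn of the cycle. Each value takes constant time. ■

> **Split_Tour** $(n,a,w,k)$
>
> **Output:** A cheapest $k$-cycle, if one of finite cost exists
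>
> **Variables:** $X\equiv$ Remaining cuts, modulo $n$; $B\equiv$ Best cost found
>
> 1. Let $X$ contain all $n$ cuts, and set $B=\infty$.
> 2. **while** $X\ne\emptyset$ **do**
> 3. &emsp;Choose $u\in X$ uniformly at random.
> 4. &emsp;Run Split_Linear on the cuts of $X$, from $u$ to its copy one turn later.
> 5. &emsp;**if** the result costs less than $B$ **then** record it and set $B$ to its cost.
> 6. &emsp;Using Lemma 5, keep only the cuts that lie on a $k$-cycle within $X$ of cost less than $B$.
> 7. **return** the last solution recorded.

Figure 2. The Split_Tour algorithm.

**Theorem 2:** *Under Conditions 1 and 2, with constant-time evaluation of $w$, Split_Tour returns a cheapest $k$-cycle whenever one of finite cost exists, and runs in $O(n)$ expected time. In particular, it solves the min-max RP problem for a tour in $O(n)$ expected time for all $k$, $L$ and $U$.*

**Proof:** Every $k$-cycle of the original instance with cost less than $B$ has all its cuts in $X$. This holds initially and is preserved by Steps 5 and 6. When $X$ is empty, no such cycle exists, so the recorded solution is optimal.

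By Section 3, Theorem 1 and Lemma 5, an iteration takes $O(|X|)$ time. For $i\in X$, let $val(i)$ be the least cost of a $k$-cycle through $i$ within $X$, or $\infty$ if there is none. After Step 5 we have $B\le val(u)$. Hence $i$ survives Step 6 only if $val(i)<val(u)$.

At most $|X|(|X|-1)/2$ ordered pairs $(i,u)$ satisfy this inequality. Given $X$, the expected number of survivors is therefore less than $|X|/2$. The expected sum of $|X|$ over all iterations is at most $2n$. ■

Neither theorem can be improved as a function of $n$. When $L=1$, $U=2$ and $k=n-1$, the task includes finding the least of $n-1$ unrelated costs.

## 5. The Min-Diameter Objective

Constant-time access to diameters cannot be taken for granted. In this section we include the time needed to compute them.

### 5.1 Computing Only the Necessary Cluster Costs

The Cluster_Costs procedure of Alpert and Kahng (1997) tabulates $\Theta(nU)$ diameters by the recurrence

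$$w(i,j)=\max\{w(i+1,j),\ w(i,j-1),\ d(v_{i+1},v_j)\},\qquad w(i,i+1)=0.\qquad(4)$$

Fewer are needed when the *slack* $s=n-kL$ is small. Put $q=\lfloor 3s/L\rfloor+1$, and suppose for now that $\lfloor n/(6L)\rfloor>q$.

Divide the ordering into $\lfloor n/(6L)\rfloor$ consecutive *segments*, each with at least $6L$ and fewer than $12L$ vertices. Call the $q$ segments of smallest diameter *cheap*, breaking ties arbitrarily. An interval of at most $U$ vertices is *eligible* if it has fewer than $24L$ vertices, or if every segment it contains is cheap. Subintervals of eligible intervals are eligible.

**Lemma 6:** *Some optimal restricted partition consists of eligible intervals.*

**Proof:** Among the optimal partitions, choose one that minimizes $\sum_i|C_i|^2$. Suppose that it has an ineligible cluster $C$. Then $24L\le|C|\le U$, and $C$ contains a segment that is not cheap. Hence the diameter of every cheap segment is at most the optimum.

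Call a cluster *large* if it has at least $2L$ vertices. Since $\sum_i(|C_i|-L)=s$, there are at most $s/L$ large clusters, and their total size is at most $2s$. A cluster of size $c$ meets at most $c/(6L)+2$ segments. The large clusters therefore meet at most $s/(3L)+2s/L<q$ segments, so some cheap segment $S$ meets no large cluster.

At most two clusters extend beyond the ends of $S$, and they cover fewer than $4L$ of its vertices. More than $2L$ vertices remain, so $S$ contains two consecutive clusters. Merge these two, and split $C$ into two intervals of at least $12L$ vertices each.

There are still $k$ clusters. The size bounds hold because the merged cluster has fewer than $4L\le U$ vertices, and no diameter exceeds the optimum. The merge raises $\sum_i|C_i|^2$ by less than $8L^2$, while the split lowers it by at least $288L^2$. This contradicts our choice of partition. ■

**Theorem 3:** *Given constant-time access to an arbitrary dissimilarity matrix, an optimal min-diameter restricted partition of a linear ordering or a tour, together with its diameter, can be found in $O(nL+(n-kL)U)$ deterministic time.*

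**Proof:** First suppose that $\lfloor n/(6L)\rfloor\le q$. Then $n<18s+12L$, so $nU=O(nL+sU)$. Tabulate all intervals of at most $U$ vertices by (4). For a linear ordering, apply Theorem 1. For a tour, every solution uses one of any $U$ consecutive cuts, so $U$ applications of Theorem 1 suffice. The total time is $O(nU)$.

Otherwise, compute the segment diameters and select the cheap segments in $O(nL)$ time. At most $24nL$ intervals have fewer than $24L$ vertices. Any longer eligible interval contains a cheap segment that begins fewer than $12L$ places after the interval does. There are thus at most $12LqU=O(sU+nL)$ such intervals.

A scan finds the longest eligible interval that starts at each cut. Since eligibility passes to subintervals, (4) tabulates all eligible intervals, in order of length, in constant time each. Assign cost $\infty$ to all other intervals. Condition 1 holds, and by Lemma 6 the optimum is unchanged.

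For a linear ordering, apply Theorem 1 once. For a tour, fix a segment that is not cheap. No eligible cluster contains all $24L$ vertices that begin with the first vertex of this segment. Every partition into eligible intervals therefore uses a cut between two of these vertices. Applying Theorem 1 at each such cut takes $O(nL)$ time. ■

### 5.2 A Matching Lower Bound

**Theorem 4:** *Let $1<k<n$, $kL\le n\le kU$ and $U\le n-(k-1)L$. For either kind of ordering, an algorithm that reports the optimal diameter with probability at least $2/3$ on every input must read $\Omega(nL+(n-kL)U)$ dissimilarities in the worst case. The implied constant is absolute, and the bound holds for metrics whose nonzero distances are 1 and 2.*

**Proof:** Any assignment of distances 1 and 2 to distinct pairs is a metric. We use the standard fact that computing the OR of $p$ bits with error at most $1/3$ requires $\Omega(p)$ queries.

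Fix a restricted partition $P$ that obeys the size bounds. Set $d=2$ between its clusters, and let each distance within a cluster be either 1 or 2. A partition into $k$ clusters of diameter at most 1 must refine $P$, and hence must equal $P$. So the optimum is 2 exactly when some distance within a cluster of $P$ is 2. This gives the lower bound $\Omega(p)$, where

$$p=\sum_{C\in P}\binom{|C|}{2}.$$

If $L\ge2$, every choice of $P$ has $p\ge n(L-1)/2\ge nL/4$.

If $s>0$, then $1\le U-L\le s\le k(U-L)$. We can therefore choose $P$ to have $\lfloor s/(U-L)\rfloor\ge s/(2U)$ clusters of size $U$, placing any remaining slack in one further cluster. Then $p\ge s(U-1)/4\ge sU/8$.

These two bounds prove the theorem unless $L=1$ and $1\le s<n/4$. In that case we still need a bound of $\Omega(n)$. Group the first $2(s-1)$ vertices into consecutive pairs at distance 1, and leave the others as singletons. This gives $k+1$ groups. Let the distance between each two consecutive singletons be either 1 or 2; there are more than $n/2$ such distances. Set all other distances to 2. The optimum is 1 if at least one of the variable distances is 1, and is 2 otherwise. Hence $\Omega(n)$ queries are needed. ■

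### 5.3 Geometric Instances

Coordinates can give faster access to diameters than a matrix does.

**Theorem 5:** *Consider the min-diameter RP problem, with arbitrary $k$, $L$ and $U$, for points given by their coordinates.*

*(a) In fixed dimension under the rectilinear or maximum norm, it is solvable in $O(n)$ deterministic time for linear orderings and $O(n)$ expected time for tours.*

*(b) In the Euclidean plane, it is solvable in $O(n\log^3 n)$ expected time for both kinds of ordering.*

**Proof:** For a tour, write the sequence twice so that every cluster is an ordinary range.

(a) Each norm is the maximum of a constant number of linear functions. The diameter of an interval is the largest difference between the maximum and minimum of one of these functions on the interval. Range maxima and minima take constant time after $O(n)$ preprocessing (Bender and Farach-Colton 2000). Theorems 1 and 2 now apply.

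(b) Treat a linear ordering as a tour in which intervals that wrap around have infinite cost.

A set of $t$ planar points can be preprocessed in $O(t\log t)$ time to answer farthest-point queries in $O(\log t)$ time (Preparata and Shamos 1985). Do this for all dyadic blocks of the sequence, in $O(n\log^2n)$ time. Given $M$ and a vertex, $O(\log n)$ queries find the first later vertex at distance greater than $M$, or at distance at least $M$. Take suffix minima of these positions and exclude intervals of infinite cost. This yields the map $r$ for either "cost at most $M$" or "cost less than $M$" in $O(n\log^2n)$ time. The diameter of any one interval can be found within the same bound.

Start with $lo=-1$ and $hi=\infty$. The maps for "at most $lo$" and "less than $hi$" describe all intervals whose cost lies strictly between these bounds. Choose one such interval uniformly, compute its diameter, test that value by Lemma 5, and update $lo$ or $hi$.

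If $x$ of these costs are below the optimum and $y$ are not, a round removes at least $(x^2+y^2)/(2(x+y))\ge(x+y)/4$ of them in expectation. After an expected $O(\log n)$ rounds none remains, and $hi$ is optimal. Lemma 5 gives a cut of an optimal solution. The construction in Lemma 2 completes the solution, since the live cuts can be found from $a$ and $r$ by a backward scan. ■

We have not tried to minimize the logarithmic factor in (b). Chan and Pratt (2016) give faster preprocessing for comparing the diameters of planar intervals with a fixed threshold.

## 6. Conclusion

For min-max objectives with monotone, constant-time cluster costs, an ordering can be split into exactly $k$ clusters under two-sided size bounds in linear time. The bound is deterministic for linear orderings and expected for tours. One preliminary dynamic program makes greedy testing valid under lower size bounds, and random deletion of cuts reduces a tour to linear instances of linear expected total size. For arbitrary dissimilarities, finding an optimal min-diameter partition and its value has complexity $\Theta(nL+(n-kL)U)$ over the parameter range of Section 1.

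We claim no improvement for the sum-type objectives that DP-RP also handles. Two questions remain open here: whether Theorem 2 has a deterministic $O(n)$ counterpart, and whether planar Euclidean instances can be solved in $O(n\log n)$ time.
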